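# Balanced Matrix Moduli for the Multidimensional Chinese Remainder Theorem (MD-CRT): Maximum Dynamic Range and the Cost of Commutativity

Claude

*Autonomous unpublished manuscript*

**Abstract.** With arbitrarily many $D\times D$ matrix moduli of absolute determinant at most $q$, the maximum dynamic range of the multidimensional Chinese remainder theorem (MD-CRT) is $\mathrm{lcm}(1,\dots,q)^D=e^{(D+o(1))q}$. The diagonal moduli known to attain it commute, but they are badly unbalanced. This paper asks whether optimal moduli can be both balanced and commuting. We fix $D\ge2$, let $q$ grow, and measure the per-dimension sampling rate by the largest absolute column sum. For general moduli, we prove that the smallest rate that permits the maximum dynamic range is $q^{1/D}+\Theta(q^{1/(2D)})$, with an explicit construction. For commuting moduli and all large $q$, the smallest such rate is exactly that of diagonal moduli, namely the largest prime power not exceeding $q$. We also determine the asymptotic logarithm of the best commuting dynamic range at rate $q^\alpha$, for $1/D<\alpha<1$ with $1/\alpha$ not an integer. With $k=\lceil1/\alpha\rceil$, it is at most $(\lfloor D/k\rfloor+o(1))q$. Equality holds whenever some number field of degree $k$ has class number one, in particular for $k\le18$. No unproved hypothesis is used.

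**Index Terms.** Multidimensional Chinese remainder theorem (MD-CRT), dynamic range, commuting integer matrices, non-separable sampling, class number.

## I. Introduction

The Chinese remainder theorem (CRT) recovers a large integer from several small remainders. In its multidimensional version (MD-CRT) [2], [3], the unknown is an integer vector and the moduli are integer matrices. When the moduli serve as sampling matrices, their absolute determinants are the sampling rates. The number of frequency vectors that the samplers can tell apart is called the dynamic range.

Guo and Xia [1] showed that the maximum dynamic range under a determinant bound $q$ is $\mathrm{lcm}(1,\dots,q)^D$, and that diagonal moduli attain it. Each of these diagonal moduli spends its whole sampling rate on one dimension. They therefore proposed to substitute the balanced non-diagonal matrices of [4]. This substitution is proved for determinants that are perfect $D$-th powers, a case that also appears in [5], and is left open in [1] for other determinants. However, almost all of the determinants in the optimal diagonal set are primes. Co-prime matrices of prime determinant are classified in [6] by their Hermite normal forms, which are not balanced.

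The substitution also gives up commutativity. For commuting co-prime moduli, the product is a least common right multiple and the reconstruction has a closed form. The robust MD-CRT of [2] assumes commuting co-prime factors, and commuting matrices underlie multidimensional co-prime sensing [7], [8] and Gaussian-integer modulo samplers [9]. Matrices of Gaussian integers show that commuting moduli can be perfectly conditioned. This leads to our question: *must commutativity be given up in order to balance the moduli, and how much dynamic range is lost if it is kept?*

In the first part of this paper, we treat general moduli. For every positive integer $n$, we construct $D$ pairwise co-prime matrices of determinant $n$, with least common right multiple $n\mathbf I$, whose entries differ from those of $n^{1/D}\mathbf I$ by $O(n^{1/(2D)})$. Thus the balanced substitution sought in [1] exists for all determinants, although our matrices are not the ones tested there. We then prove that, for the column-sum rate defined in Section II, the excess $q^{1/(2D)}$ over $q^{1/D}$ has the smallest order that permits the maximum dynamic range.

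The approximation of one real matrix by an integer matrix of prescribed determinant was studied by Tijdeman [10] and Harman [11]; see [12, Sec. 2.4] for a recent account. Those works allow general targets. We need only the scalar target, but with the optimal error in every dimension and with a prescribed least common right multiple. The obstruction behind our lower bound is of the same kind as Harman's for $2\times2$ matrices.

In the second part, we treat commuting moduli. For large $q$, they cannot reach the maximum dynamic range at any per-dimension rate below that of diagonal moduli. If their condition numbers are bounded, their dynamic range is at most $e^{(1+o(1))q}$, roughly the $D$-th root of the maximum. Between these extremes, and away from the transition rates of order $q^{1/k}$, we obtain the exact growth constant in terms of ideal class groups.

The link between commuting integer matrices and ideals is classical [13], and it is used for quadratic fields in [8]. The difficulty here is that the number fields may change with $q$, so the prime ideal theorem for a fixed field does not suffice.

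Section II fixes the notation and lists the known results that we use. Sections III and IV study general and commuting moduli, respectively. Section V compares them with diagonal moduli, and Section VI concludes the paper.

## II. Preliminaries

The dimension $D\ge2$ is fixed. Implied constants depend only on $D$ unless stated otherwise. The $j$-th unit vector is $\mathbf e_j$, and $\ell_q=\mathrm{lcm}(1,\dots,q)$. By the prime number theorem, $\ln\ell_q=q+o(q)$.

1) **Moduli:** A modulus is a nonsingular $\mathbf M\in\mathbb Z^{D\times D}$, with lattice $\mathcal L(\mathbf M)=\mathbf M\mathbb Z^D$. Two moduli are co-prime if their lattices sum to $\mathbb Z^D$.

2) **Dynamic range:** A least common right multiple (lcrm) of $\mathbf M_1,\dots,\mathbf M_L$ is a basis matrix of $\Lambda=\bigcap_i\mathcal L(\mathbf M_i)$. The dynamic range is $R=|\mathbb Z^D/\Lambda|$. The number $L$ is unrestricted, as in [1].

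3) **Per-dimension sampling rate:** The samples taken with $\mathbf M$ are indexed by the integer points of $\mathbf M^\top[0,1)^D$. We use the largest width of this parallelepiped along a coordinate axis,
$$\rho(\mathbf M)=\max_j\sum_i|M_{ij}|.$$
This is an operator norm, so it bounds every eigenvalue in absolute value. In particular, $\rho(\mathbf M)\ge|\det\mathbf M|^{1/D}$.

4) **Constrained dynamic ranges:** For $1\le H\le q$, let $R_{\rm all}(q,H)$ be the largest dynamic range of moduli with $|\det\mathbf M_i|\le q$ and $\rho(\mathbf M_i)\le H$. Define $R_{\rm com}(q,H)$ and $R_{\rm diag}(q,H)$ in the same way for pairwise commuting moduli and for diagonal moduli.

5) **Number fields:** A number field $K$ has ring of integers $\mathcal O_K$, absolute discriminant $d_K$ and class number $h_K$. The absolute norm of an element or ideal is written $\mathrm N$. For an ideal class $C$, let $m(C)$ be the least norm of an integral ideal in $C$, and let $\pi(x;C)$ count the prime ideals in $C$ of norm at most $x$. Put
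$$\kappa(K)=\frac1{h_K}\sum_C\frac1{m(C)},\qquad \kappa_k=\sup_{[K:\mathbb Q]=k}\kappa(K).\tag{1}$$
Every non-principal class has $m(C)\ge2$. Hence $\kappa_k=1$ if some field of degree $k$ has class number one, and $0<\kappa_k\le3/4$ otherwise.

Let $\mathcal Q_q$ contain, for each prime $p\le q$, the largest power of $p$ not exceeding $q$. Let $\mathbf D_{n,j}$ be the identity matrix with its $j$-th diagonal entry replaced by $n$.

**Proposition 1** ([1, Theorem 1 and its proof]). *If $|\det\mathbf M_i|\le q$ for all $i$, then $\ell_q\mathbb Z^D\subseteq\Lambda$, so $R$ divides $\ell_q^D$. The moduli $\mathbf D_{n,j}$, for $n\in\mathcal Q_q$ and $1\le j\le D$, have $R=\ell_q^D$.*

Let $H_{\rm all}(q)$, $H_{\rm com}(q)$ and $H_{\rm diag}(q)$ be the least $H$ for which the corresponding dynamic range equals $\ell_q^D$. Diagonal moduli act coordinatewise, so
$$R_{\rm diag}(q,H)=\ell_{\lfloor H\rfloor}^D,\qquad H_{\rm diag}(q)=\max\mathcal Q_q.\tag{2}$$

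We use the following results from number theory.

**Proposition 2** (Primes in intervals).

*(a)* [14] *Fix $\varepsilon>0$. If $x\to\infty$ and $x^{7/12+\varepsilon}\le y\le x/2$, then $(x-y,x]$ contains $(1+o(1))y/\ln x$ primes.*

*(b)* [15] *For $x>0$ and $y>1$, the interval $(x,x+y]$ contains at most $2y/\ln y$ primes.*

**Proposition 3** (Lattice points [16]). *A lattice of rank $k$ with successive minima $\lambda_1,\dots,\lambda_k$ has at most $2^{k-1}\prod_i(1+2r/\lambda_i)$ points of length at most $r$.*

**Proposition 4** (Prime ideals and real zeros).

*(a)* ([17, Theorem 1.4], applied to the Hilbert class field of $K$.) *Let $2\le[K:\mathbb Q]\le D$. As $\ln x/\ln d_K\to\infty$, uniformly in $K$ and $C$,*
$$\pi(x;C)=\frac{1+o(1)}{h_K}\big(\mathrm{Li}(x)-\theta\,\mathrm{Li}(x^\beta)\big).$$
*Here either $\theta=0$, or $|\theta|=1$ and $\beta<1$ is a real zero of the $L$-function of a real character of the class group.*

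*(b)* [18, Lemma 8] *Let $F$ have degree $r\ge2$. A real zero $\beta$ of $\zeta_F$ with $1-(4\,r!\ln d_F)^{-1}\le\beta<1$ is a zero of the zeta function of a quadratic subfield of $F$.*

*(c)* [19] *For each $\varepsilon>0$ there is $c(\varepsilon)>0$ such that every real zero $\beta$ of the zeta function of a quadratic field $F_0$ satisfies $1-\beta\ge c(\varepsilon)d_{F_0}^{-\varepsilon}$.*

## III. Balanced Moduli with the Maximum Dynamic Range

In this section, we construct nearly scalar moduli of any determinant and then determine $H_{\rm all}(q)$ up to the constant in its second term.

### A. A Construction for Every Determinant

It is standard to write $n$ in base $s\approx n^{1/D}$ and place the digits in a companion-type matrix. This gives determinant $n$, but the digits can be as large as the diagonal entries. We split each digit into two parts of size about $\sqrt s$, and absorb the coefficient of $s^{D-2}$ by a difference of squares.

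**Lemma 1.** *Let $n\ge1$ and $s=\lfloor n^{1/D}\rfloor$. There are an integer matrix $\mathbf M$ and an integer row vector $\mathbf w$ with $w_D=1$ such that $\det\mathbf M=n$, $\mathbf{wM}\equiv\mathbf 0\pmod n$, and all entries of $\mathbf M-s\mathbf I$ are $O(\sqrt s)$.*

*Proof.* Write $n-s^D=\sum_{j=1}^Db_js^{D-j}$ with $0\le b_j<s$ for $j\ge2$. Since $n<(2s)^D$, we have $0\le b_1<2^D$. Put $c_1=b_1+2$, $c_2=b_2-2s$, and $c_j=b_j$ for $j\ge3$. Then
$$n=s^D+\sum_{j=1}^Dc_js^{D-j},\qquad s<-c_2\le2s.$$
Let $a=\lfloor\sqrt{-c_2}\rfloor$, so that $\sqrt s/2\le a\le\sqrt{2s}$. Define
$$v_1=c_1-a,\qquad v_j=\lfloor c_{j+1}/a\rfloor\ \ (2\le j<D),\qquad v_D=0,$$
$$u_j=c_{j+1}-av_j-v_{j+1}\ \ (1\le j<D).$$
Every $v_j$ is $O(\sqrt s)$. For $j\ge2$ we have $0\le c_{j+1}-av_j<a$, so $u_j=O(\sqrt s)$. Also $u_1=(c_2+a^2)-ac_1-v_2=O(\sqrt s)$, because $|c_2+a^2|\le2a$.

Set
$$V=s^{D-1}+\sum_{j=1}^{D-1}v_js^{D-1-j},\qquad U=\sum_{j=1}^{D-1}u_js^{D-1-j}.$$
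Collecting powers of $s$ gives $(s+a)V+U=n$. Take
$$\mathbf M=\begin{pmatrix}s+a&-1&&&\\u_1&s+v_1&-1&&\\u_2&v_2&s&\ddots&\\\vdots&\vdots&&\ddots&-1\\u_{D-1}&v_{D-1}&&&s\end{pmatrix},\qquad \mathbf w=(V,s^{D-2},\dots,s,1),$$
where column $j\ge3$ is $s\mathbf e_j-\mathbf e_{j-1}$. For $D=2$, this means the upper left $2\times2$ block and $\mathbf w=(V,1)$.

We have $\mathbf{wM}=(n,0,\dots,0)$. Since $w_D=1$, replacing the last row of $\mathbf M$ by $\mathbf{wM}$ preserves the determinant. The minor complementary to the entry $n$ is triangular with diagonal entries $-1$. Hence $\det\mathbf M=(-1)^{D+1}n(-1)^{D-1}=n$. ∎

**Theorem 1.** *For every $n\ge1$, there are pairwise co-prime moduli $\mathbf M_{n,1},\dots,\mathbf M_{n,D}$ of determinant $n$, with lcrm $n\mathbf I$, such that all entries of $\mathbf M_{n,j}-n^{1/D}\mathbf I$ are $O(n^{1/(2D)})$.*

*Proof.* Take $\mathbf M$ and $\mathbf w$ from Lemma 1. Let $\mathbf P_j=\mathbf I+\mathbf e_D\mathbf e_j^\top$ for $j<D$, let $\mathbf P_D=\mathbf I$, and put $\mathbf M_{n,j}=\mathbf P_j^{-1}\mathbf M\mathbf P_j$. These are integer matrices of determinant $n$. The entry bound holds because conjugation fixes $s\mathbf I$ and $\mathbf P_j^{\pm1}$ has bounded entries.

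Put $\mathbf w_j=\mathbf{wP}_j$. Then $\mathbf w_j=\mathbf w+\mathbf e_j^\top$ for $j<D$, and $\mathbf w_D=\mathbf w$. The matrix $\mathbf W_n$ with these rows has determinant one. Since $\mathbf w_j\mathbf M_{n,j}\equiv\mathbf 0\pmod n$, the lattice $\mathcal L(\mathbf M_{n,j})$ lies in $\{\mathbf f\in\mathbb Z^D:\mathbf w_j\mathbf f\equiv0\bmod n\}$. Both lattices have index $n$, so they coincide. That is,
$$\mathcal L(\mathbf M_{n,j})=\mathbf W_n^{-1}\mathcal L(\mathbf D_{n,j}).\tag{3}$$
Any two of these lattices therefore sum to $\mathbb Z^D$, and the intersection of all $D$ of them is $n\mathbb Z^D$. ∎

**Example 1.** For $D=2$ and the prime $n=3257$, we have $s=57$, $c_1=2$, $c_2=-106$ and $a=10$. The construction gives
$$\mathbf M_{n,1}=\begin{pmatrix}66&-1\\-43&50\end{pmatrix},\qquad \mathbf M_{n,2}=\begin{pmatrix}67&-1\\-26&49\end{pmatrix}.$$
Their lcrm is $3257\,\mathbf I$. Their per-dimension rates are $109$ and $93$, compared with $3257$ for the diagonal pair.

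### B. The Smallest Per-Dimension Sampling Rate

When $n=s^D$, the rate reported in [1] is $s+1$. One might hope for a bounded excess over $n^{1/D}$ in general. The next lemma shows that determinants close to $\rho(\mathbf M)^D$ are too sparse for this.

**Lemma 2.** *Let $H$ be a positive integer and $0<\eta\le1/4$. If a modulus satisfies $\rho(\mathbf M)\le H$ and $|\det\mathbf M|\ge(1-\eta)H^D$, then $|\det\mathbf M|$ is within $2^{D+4}\eta^2H^D$ of a multiple of $H^{D-1}$.*

*Proof.* Every column $\mathbf m$ has $\|\mathbf m\|_2\le\|\mathbf m\|_1\le H$. Hadamard's inequality then gives $\|\mathbf m\|_2\ge(1-\eta)H$. From $\|\mathbf m\|_2^2\le H\|\mathbf m\|_\infty$ we get $\|\mathbf m\|_\infty\ge(1-2\eta)H$. Thus $\mathbf m=\pm H\mathbf e_i+\mathbf z$ for some $i$ and some integer vector $\mathbf z$ with $\|\mathbf z\|_1\le4\eta H$.

Expand the determinant multilinearly into $2^D$ terms. A term that uses at most one of the vectors $\mathbf z$ is a multiple of $H^{D-1}$. Every other term has absolute value at most $16\eta^2H^D$. ∎

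**Theorem 2.** *There are constants $A_1,A_2>0$, depending only on $D$, such that for all sufficiently large $q$,*
$$q^{1/D}+A_1q^{1/(2D)}\le H_{\rm all}(q)\le q^{1/D}+A_2q^{1/(2D)}.$$
*The upper bound is achieved by pairwise co-prime moduli that agree in number and determinants with the diagonal moduli of Proposition 1. Their condition numbers tend to one uniformly as $q\to\infty$.*

*Proof.* For the upper bound, take $\mathbf M_{n,j}$ for $n\in\mathcal Q_q$ and $1\le j\le D$. Moduli with co-prime determinants are co-prime, and $\Lambda=\bigcap_nn\mathbb Z^D=\ell_q\mathbb Z^D$. Every $n\in\mathcal Q_q$ satisfies $\sqrt q<n\le q$. The statements on rates and condition numbers therefore follow from Theorem 1.

For the lower bound, put $A_0=2^{D+5}(D+1)^2$ and fix $c>0$ with $18A_0c^2<1$. Let
$$H=\lfloor q^{1/D}+cq^{1/(2D)}\rfloor,\qquad y=cq^{1-1/(2D)},\qquad z=A_0c^2q^{1-1/D}.$$
For large $q$ we have $q\le H^D\le2q$ and $y<q/2$. Suppose that $R_{\rm all}(q,H)=\ell_q^D$, and take moduli attaining this value.

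The dynamic range divides the product of the determinants. Hence each prime $p\in(q-y,q]$ divides some $|\det\mathbf M_i|$, and equals it because $p>q/2$. Moreover,
$$\frac p{H^D}\ge\frac{1-cq^{-1/(2D)}}{(1+cq^{-1/(2D)})^D}\ge1-(D+1)cq^{-1/(2D)}.$$
By Lemma 2, $p$ lies within $z$ of a multiple of $H^{D-1}$.

For large $q$, at most $2y/q^{1-1/D}$ such multiples lie within $z$ of $(q-y,q]$. By Proposition 2(b), the number of primes within $z$ of each is at most $1+4z/\ln(2z)\le9z/\ln q$. Thus $(q-y,q]$ contains at most $18A_0c^2y/\ln q$ primes. This contradicts Proposition 2(a), since $1-1/(2D)\ge3/4$. As $H_{\rm all}(q)$ is an integer, we may take $A_1=c$. ∎

## IV. Dynamic Range of Commuting Moduli

We now require $\mathbf M_i\mathbf M_l=\mathbf M_l\mathbf M_i$ for all $i$ and $l$. An example shows where the dynamic range is lost.

### A. Motivating Example

Consider the commuting matrices $\begin{pmatrix}a&-b\\b&a\end{pmatrix}$ with $0<a^2+b^2\le q$, which represent Gaussian integers. Their per-dimension rates are at most $\sqrt{2q}$. A prime $p\equiv1\pmod4$ in $(\sqrt q,q]$ splits into two Gaussian primes and contributes the full factor $p^2$ to the dynamic range. A prime $p\equiv3\pmod4$ in this interval divides none of the determinants. The dynamic range is therefore $e^{(1+o(1))q}$, while the maximum is $e^{(2+o(1))q}$.

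For any given $q$, there are other quadratic fields in which every prime up to $q$ splits. One may also use non-maximal orders, several fields at once, or non-diagonalizable matrices. An upper bound has to cover all of these choices.

### B. From Commuting Moduli to Prime Ideals

Fix $1\le H\le q$. For a number field $K$, let $\mathcal B(K)$ be the set of nonzero $\xi\in\mathcal O_K$ such that $\mathrm N\xi\le q$ and $|\sigma\xi|\le H$ for every embedding $\sigma:K\to\mathbb C$. Define
$$\Psi(K)=\sum_{\mathfrak p}\ln\mathrm N\mathfrak p,$$
where the sum runs over the prime ideals that contain an element of $\mathcal B(K)$.

**Lemma 3.** *Let $\mathbf M_1,\dots,\mathbf M_L$ be commuting moduli with $|\det\mathbf M_i|\le q$, whose eigenvalues have absolute value at most $H$. There are number fields $K_1,\dots,K_t$, with degrees summing to $D$, such that*
$$\ln R\le\sum_{j=1}^t\Psi(K_j)+D\sqrt q\ln q.\tag{4}$$
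*If $t=D$, then all eigenvalues of all the moduli are integers.*

*Proof.* Let $\mathcal A=\mathbb Z[\mathbf M_1,\dots,\mathbf M_L]$. Take a composition series of $\mathbb Q^D$ as a module over the commutative algebra $\mathcal A\otimes\mathbb Q$. Each simple factor is isomorphic to the quotient of this algebra by a maximal ideal, which is a number field $K_j$. The degrees of these fields sum to $D$.

A matrix $\mathbf X\in\mathcal A$ acts on the $j$-th factor as multiplication by $\phi_j(\mathbf X)$, where $\phi_j:\mathcal A\to K_j$ is a ring homomorphism. The eigenvalues of $\mathbf X$, with multiplicity, are the numbers $\sigma\phi_j(\mathbf X)$. They are algebraic integers, so $\phi_j(\mathbf X)\in\mathcal O_{K_j}$, and
$$|\det\mathbf X|=\prod_j\mathrm N\phi_j(\mathbf X).\tag{5}$$
In particular, $\phi_j(\mathbf M_i)\in\mathcal B(K_j)$. If $t=D$, every $K_j$ is $\mathbb Q$, which proves the last assertion.

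By Proposition 1, the primes $p\le\sqrt q$ contribute at most $D\sqrt q\ln q$ to $\ln R$. Fix a prime $p>\sqrt q$, and let $\mathcal I$ be the set of $i$ with $p\mid\det\mathbf M_i$. For $i\in\mathcal I$ we have $p^2\nmid\det\mathbf M_i$, so the left kernel of $\mathbf M_i$ modulo $p$ is a line. Let the row vector $\mathbf y_i$ span it. The $p$-part of $\mathbb Z^D/\mathcal L(\mathbf M_i)$ is then given by $\mathbf f\mapsto\mathbf y_i\mathbf f\bmod p$.

The group $\mathbb Z^D/\Lambda$ is the image of $\mathbb Z^D$ in $\prod_i\mathbb Z^D/\mathcal L(\mathbf M_i)$. Hence the exponent of $p$ in $R$ is the rank of $\{\mathbf y_i\}_{i\in\mathcal I}$ over $\mathbb F_p$. This is at most the number of distinct kernel lines.

Call $(j,\mathfrak p)$ a *label* if $\mathfrak p$ is a prime ideal of $K_j$ above $p$. By (5), each $i\in\mathcal I$ has exactly one label with $\phi_j(\mathbf M_i)\in\mathfrak p$, and this label has $\mathrm N\mathfrak p=p$. It contributes $\ln p$ to $\Psi(K_j)$. To prove (4), it remains to show that two indices $i,l\in\mathcal I$ with the same label $(j,\mathfrak p)$ have the same kernel line.

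By commutativity, $\mathbf y_i\mathbf M_l$ lies in the left kernel of $\mathbf M_i$ modulo $p$. Thus $\mathbf y_i\mathbf M_l\equiv c\,\mathbf y_i\pmod p$ for some integer $c$. Let $g$ be the product of $\mathrm N\mathfrak p'-1$ over all labels $(j',\mathfrak p')$, and put
$$\mathbf X=\mathbf M_i^g+(\mathbf I-\mathbf M_i^g)(\mathbf M_l-c\mathbf I)\in\mathcal A.$$
Then $\mathbf y_i\mathbf X\equiv\mathbf 0\pmod p$, so $p\mid\det\mathbf X$.

At every label $(j',\mathfrak p')\ne(j,\mathfrak p)$, we have $\phi_{j'}(\mathbf M_i)^g\equiv1$ and hence $\phi_{j'}(\mathbf X)\equiv1\pmod{\mathfrak p'}$. So (5) forces $\phi_j(\mathbf X)\in\mathfrak p$. But $\phi_j(\mathbf X)\equiv-c\pmod{\mathfrak p}$. Therefore $p\mid c$, and $\mathbf y_i$ also spans the left kernel of $\mathbf M_l$ modulo $p$. ∎

### C. A Uniform Bound over All Number Fields

We bound $\Psi(K)$ in two ways. A field of large discriminant may have many prime ideals of small norm, but it has too few small elements to use them. A field of small discriminant has no more prime ideals than expected.

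**Lemma 4.** *If $K$ has degree $k\le D$ and $q\ge2$, then*
$$|\mathcal B(K)|=O\Big((\ln q)^k\big(q\,d_K^{-1/2}+q^{1-1/k}\big)\Big).$$

*Proof.* Every $\xi\in\mathcal B(K)$ has $\mathrm N\xi\ge1$, so $q^{1-k}\le|\sigma\xi|\le q$ for all $\sigma$. Let $t_\sigma$ be the integer power of $2$ with $t_\sigma/2<|\sigma\xi|\le t_\sigma$. There are $O((\ln q)^k)$ possible vectors $(t_\sigma)$. Fix one that occurs, and put $T=\prod_\sigma t_\sigma\le2^kq$.

Map $\mathcal O_K$ into the $k$-dimensional Euclidean space $\{\mathbf z\in\mathbb C^k:z_{\bar\sigma}=\overline{z_\sigma}\}$ by
$$\gamma\mapsto\big(T^{1/k}t_\sigma^{-1}\,\sigma\gamma\big)_\sigma.$$
The scaling factors have product one, so the image is a lattice of covolume $\sqrt{d_K}$. For $\gamma\ne0$, the absolute values of the coordinates have product $\mathrm N\gamma\ge1$. Hence every successive minimum $\lambda_i$ is at least one. Also $\prod_i\lambda_i\ge\sqrt{d_K}$, by Hadamard's inequality.

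The elements with the chosen vector $(t_\sigma)$ are mapped to points of length at most $r=2\sqrt k\,q^{1/k}$. Expanding the product in Proposition 3 bounds their number by $O(r^kd_K^{-1/2}+r^{k-1})$. ∎

The next lemma is a form of the Siegel–Walfisz theorem for ideal classes. We include its short deduction from Proposition 4.

**Lemma 5.** *Fix $A>0$. As $x\to\infty$,*
$$\pi(x;C)=(1+o(1))\frac{x}{h_K\ln x},$$
*uniformly over all fields $K$ of degree at most $D$ with $d_K\le(\ln x)^A$, and over all their ideal classes $C$.*

*Proof.* For $K=\mathbb Q$ this is the prime number theorem. Otherwise, apply Proposition 4(a). If $\beta$ is present, it is a zero of $\zeta_F$, where $F$ is $K$ or an unramified quadratic extension of $K$. Thus $[F:\mathbb Q]\le2D$ and $d_F\le(\ln x)^{2A}$, and every subfield of $F$ obeys the same discriminant bound.

Proposition 4(b) and (c), with $\varepsilon=1/(4A)$, give $1-\beta\ge c'(\ln x)^{-1/2}$ for some $c'=c'(A,D)>0$. Hence $x^\beta\le xe^{-c'\sqrt{\ln x}}=o(x/\ln x)$. ∎

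**Lemma 6.** *As $q\to\infty$, uniformly over $1\le H\le q$ and all fields $K$ of degree $k\le D$,*
$$\Psi(K)\le\kappa_k\min\{q,H^k\}+o(q).$$

*Proof.* The prime ideals that contain a given element of $\mathcal B(K)$ contribute at most $\ln q$ to $\Psi(K)$. If $d_K>(\ln q)^{2D+4}$, Lemma 4 therefore gives $\Psi(K)=O(q/\ln q)$.

Now let $d_K\le(\ln q)^{2D+4}$, and put $Y=\min\{q,H^k\}$. Suppose that $\mathfrak p\in C$ contains $\xi\in\mathcal B(K)$. Then $(\xi)=\mathfrak p\mathfrak a$ for an integral ideal $\mathfrak a\in C^{-1}$. Since $\mathrm N\xi\le Y$, we get $\mathrm N\mathfrak p\le Y/m(C^{-1})$.

Apply Lemma 5 with $A=2D+5$ at $x_C=Y/m(C^{-1})+\sqrt q$. This gives
$$\Psi(K)\le\sum_C\pi(x_C;C)\ln x_C=(1+o(1))\big(\kappa(K)Y+\sqrt q\big),$$
and the lemma follows from (1). ∎

### D. The Cost of Commutativity

Define
$$\Phi(q,H)=\max_{k_1+\dots+k_t=D}\ \sum_{j=1}^t\kappa_{k_j}\min\{q,H^{k_j}\},\tag{6}$$
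where the maximum is over all partitions of $D$ into positive integers.

**Theorem 3.** *Let $q\to\infty$ and $1\le H=H(q)\le q$.*

*(a) Commuting moduli with absolute determinants at most $q$, and with eigenvalues of absolute value at most $H$, satisfy $\ln R\le\Phi(q,H)+o(q)$ uniformly. In particular, this bound holds for $R_{\rm com}(q,H)$.*

*(b) If, for each $2\le k\le D$, the ratio $H^k/q$ tends either to $0$ or to $\infty$, then*
$$\ln R_{\rm com}(q,H)=\Phi(q,H)+o(q).$$

*Proof.* Part (a) follows from Lemmas 3 and 6.

For (b), fix $\varepsilon>0$. For each $k\le D$, we construct commuting $k\times k$ moduli that obey both constraints and whose dynamic range has logarithm at least $(\kappa_k-\varepsilon)\min\{q,H^k\}-o(q)$. For $k=1$, take the integers $1,\dots,\lfloor H\rfloor$. If $k\ge2$ and $H^k/q\to0$, the identity matrix suffices.

Suppose that $k\ge2$ and $H^k/q\to\infty$. Fix a field $K$ of degree $k$ with $\kappa(K)\ge\kappa_k-\varepsilon$, together with an integral basis. By Dirichlet's unit theorem, every nonzero principal ideal of norm at most $q$ has a generator $\xi$ whose conjugates are all $O_K(q^{1/k})$. For each such ideal, take the matrix of multiplication by $\xi$.

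These matrices commute and have absolute determinants $\mathrm N\xi\le q$. Their entries are fixed linear forms in the conjugates of $\xi$. Their rates are thus $O_K(q^{1/k})$, which is at most $H$ for large $q$.

In the chosen basis, their lattices are the ideals $(\xi)$. Every prime ideal $\mathfrak p\in C$ with $\mathrm N\mathfrak p\le q/m(C^{-1})$ divides one of these ideals, and hence divides their intersection. By Lemma 5 and partial summation, the logarithm of the norm of this intersection is at least $(\kappa(K)+o(1))q$, as required.

Finally, take a partition attaining (6). Place each matrix constructed for size $k_j$ in the $j$-th diagonal block of a $D\times D$ matrix, with identity blocks elsewhere. The resulting moduli commute and obey both constraints. Their dynamic range is the product of those of the blocks. Letting $\varepsilon\to0$ proves (b). ∎

At the maximum dynamic range itself, the answer is exact.

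**Theorem 4.** *For all sufficiently large $q$,*
$$H_{\rm com}(q)=H_{\rm diag}(q),$$
*and this value is the largest prime power not exceeding $q$.*

*Proof.* Let $Q=p^a$ be this prime power. Then $Q>q/2$, because $(q/2,q]$ contains a power of two. Diagonal matrices commute, so (2) gives $H_{\rm com}(q)\le Q$.

Consider commuting moduli with absolute determinants at most $q$, rates at most $Q$, and $\Lambda=\ell_q\mathbb Z^D$. We show that one of them has an eigenvalue $\pm Q$. Lemmas 3 and 6 give $Dq+o(q)=\ln R\le tq+o(q)$. Hence $t=D$ for large $q$, and all eigenvalues are integers.

Let $\mathcal J=\{i:|\det\mathbf M_i|=Q\}$. We claim that the rows of the adjugates $\mathrm{adj}(\mathbf M_i)$, $i\in\mathcal J$, span $\mathbb F_p^D$. Otherwise, some integer vector $\mathbf g\notin p\mathbb Z^D$ satisfies $\mathrm{adj}(\mathbf M_i)\mathbf g\equiv\mathbf 0\pmod p$ for all $i\in\mathcal J$. Put $\mathbf f=(\ell_q/p)\mathbf g$. For $i\in\mathcal J$,
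$$\mathbf M_i^{-1}\mathbf f=\pm\frac{\ell_q}Q\cdot\frac{\mathrm{adj}(\mathbf M_i)\mathbf g}p\in\mathbb Z^D.$$
For $i\notin\mathcal J$, the determinant is not divisible by $Q$, so it divides $\ell_q/p$, and again $\mathbf f\in\mathcal L(\mathbf M_i)$. Thus $\mathbf f\in\Lambda\setminus\ell_q\mathbb Z^D$, a contradiction.

If $i\in\mathcal J$ and $\mathrm{adj}(\mathbf M_i)\not\equiv\mathbf 0\pmod p$, then the left kernel of $\mathbf M_i$ modulo $p$ is a line, spanned by the rows of the adjugate. By commutativity, every modulus preserves this line. By the claim, these lines span $\mathbb F_p^D$. Hence every modulus is diagonalizable modulo $p$.

Choose one such index $i$. Modulo $p$, the matrix $\mathbf M_i$ is diagonalizable with a one-dimensional kernel, so zero is a simple root of its characteristic polynomial. Exactly one of the integer eigenvalues of $\mathbf M_i$, counted with multiplicity, is therefore divisible by $p$. Their product is $\pm p^a$, so this eigenvalue is $\pm Q$. Thus $\rho(\mathbf M_i)\ge Q$. ∎

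Because Proposition 4(c) is ineffective, these proofs give neither an explicit $o(q)$ term in Theorem 3 nor an explicit starting value of $q$ in Theorem 4.

## V. Comparison of Diagonal, Commuting and General Moduli

We first take $H=q^\alpha$ with $1/D<\alpha<1$. By (2) and Theorem 2, $\ln R_{\rm diag}=o(q)$, while $R_{\rm all}=\ell_q^D$ for large $q$. Commuting moduli lie strictly between these two.

**Corollary 1.** *Let $1/D<\alpha<1$ with $1/\alpha\notin\mathbb Z$, and put $k=\lceil1/\alpha\rceil$. Then*
$$\lim_{q\to\infty}\frac{\ln R_{\rm com}(q,q^\alpha)}q=\max\Big\{\sum_j\kappa_{k_j}:\ k_j\ge k,\ \sum_jk_j\le D\Big\}\le\Big\lfloor\frac Dk\Big\rfloor.$$
*Equality with $\lfloor D/k\rfloor$ holds if some field of degree $k$ has class number one, and in particular if $k\le18$. For $k=D$, it holds only if such a field exists.*

*Proof.* In (6), a part $k_j<k$ contributes $o(q)$ and a part $k_j\ge k$ contributes $\kappa_{k_j}q$. Theorem 3(b) and the observation after (1) give every statement except the one about $k\le18$.

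Miller [20] proved that the real cyclotomic field of prime conductor $r\le151$ has class number one. This field is totally ramified at $r$, so each of its subfields also has class number one [21, Theorem 10.1]. It has a subfield of every degree dividing $(r-1)/2$. Every $k\le18$ divides $(r-1)/2$ for some $r\in\{23,29,31,37,41,53,97,103\}$. ∎

**Example 2.** Table I lists the limits for $D=6$. The values at $\alpha=1/5$ and $\alpha=1/4$ follow by monotonicity in $H$.

*Table I. Limit of $(\ln R)/q$ for $D=6$ and $H=q^\alpha$.*

| Moduli | $\frac16<\alpha<\frac13$ | $\frac13<\alpha<\frac12$ | $\frac12<\alpha<1$ | $\alpha=1$ |
|---|---|---|---|---|
| Diagonal | 0 | 0 | 0 | 6 |
| Commuting | 1 | 2 | 3 | 6 |
| General | 6 | 6 | 6 | 6 |

The same gap appears when balance is measured by conditioning. The moduli of Theorem 2 attain $\ell_q^D$ with condition numbers tending to one, whereas commuting moduli obey the following bound.

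**Corollary 2.** *Fix $B\ge1$. Commuting moduli with absolute determinants at most $q$ and condition numbers at most $B$ satisfy $\ln R\le(\kappa_D+o(1))q\le(1+o(1))q$.*

*Proof.* The smallest singular value of each modulus is at most $q^{1/D}$, so all eigenvalues have absolute value at most $H=Bq^{1/D}$. In (6), every part $k_j<D$ then contributes $o(q)$. Apply Theorem 3(a). ∎

These results carry over to the left-factor model of the robust MD-CRT. For pairwise co-prime $\boldsymbol\Gamma_i$, the moduli $\mathbf G\boldsymbol\Gamma_i$ have a vector remainder error bound that depends only on $\mathbf G$ [1], [3]. Their dynamic range is $|\det\mathbf G|$ times that of the $\boldsymbol\Gamma_i$. For factors of bounded condition number with $|\det\boldsymbol\Gamma_i|\le q$, the commutativity assumed in [2] limits it to $|\det\mathbf G|\,e^{(1+o(1))q}$. The factors of Theorem 2 give $|\det\mathbf G|\,\ell_q^D$ with the same error bound.

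Finally, commutativity and balance are properties of the matrices, and not only of their lattices. The reduction $\mathrm{SL}_D(\mathbb Z)\to\mathrm{SL}_D(\mathbb Z/\ell_q\mathbb Z)$ is onto, so some unimodular $\mathbf W$ satisfies $\mathbf W\equiv\mathbf W_n\pmod n$ for every $n\in\mathcal Q_q$. By (3), the commuting matrices $\mathbf W^{-1}\mathbf D_{n,j}\mathbf W$ generate the same lattices as our balanced moduli. These lattices thus have balanced bases, and they also have commuting bases. Theorem 4 shows that, for large $q$, no choice of bases has both properties.

## VI. Conclusion

We have studied the MD-CRT in fixed dimension, with any number of moduli, under joint bounds on the determinant and the per-dimension sampling rate. For large $q$, general moduli first reach the maximum dynamic range at rate $q^{1/D}+\Theta(q^{1/(2D)})$, while commuting moduli need exactly the rate of diagonal ones. Non-commutativity is therefore necessary for any reduction of the rate at the maximum dynamic range. At smaller rates, away from the transitions $H\asymp q^{1/k}$, we have expressed the growth of the best commuting dynamic range through the constants $\kappa_k$. We have not determined the exact behavior at these transitions, the best constants in Theorem 2, or whether $\kappa_k=1$ for every $k$.

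## References

[1] G. Guo and X.-G. Xia, "Robust multidimensional Chinese remainder theorem (MD-CRT) with non-diagonal moduli and multi-stage framework," arXiv:2604.00995, 2026.

[2] L. Xiao, X.-G. Xia, and Y.-P. Wang, "Exact and robust reconstructions of integer vectors based on multidimensional Chinese remainder theorem (MD-CRT)," *IEEE Trans. Signal Process.*, vol. 68, 2020.

[3] L. Xiao, H. Huo, and X.-G. Xia, "Robust multidimensional Chinese remainder theorem for integer vector reconstruction," *IEEE Trans. Signal Process.*, vol. 72, 2024.

[4] G. Guo and X.-G. Xia, "A construction of pairwise co-prime integer matrices of any dimension and their least common right multiple," *IEEE Trans. Signal Process.*, vol. 73, 2025.

[5] G. Guo and X.-G. Xia, "Precoded modulo sampling," arXiv:2612.31731, 2026.

[6] X.-G. Xia and G. Guo, "Prime and co-prime integer matrices," arXiv:2505.00862, 2025.

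[7] P. P. Vaidyanathan and P. Pal, "Theory of sparse coprime sensing in multiple dimensions," *IEEE Trans. Signal Process.*, vol. 59, 2011.

[8] C. Li, L. Gan, and C. Ling, "Coprime sensing via Chinese remaindering over quadratic fields, Parts I and II," *IEEE Trans. Signal Process.*, vol. 67, 2019.

[9] Y. Gong, L. Gan, and H. Liu, "Multi-channel modulo samplers constructed from Gaussian integers," *IEEE Signal Process. Lett.*, vol. 28, 2021.

[10] R. Tijdeman, "Approximation of real matrices by integral matrices," *J. Number Theory*, vol. 24, 1986.

[11] G. Harman, "Approximation of real matrices by integral matrices," *J. Number Theory*, vol. 34, 1990.

[12] "Arithmetic matrix approximation and rank-constrained lifts," arXiv:2612.36054, 2026.

[13] C. G. Latimer and C. C. MacDuffee, "A correspondence between classes of ideals and classes of matrices," *Ann. of Math.*, vol. 34, 1933.

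[14] M. N. Huxley, "On the difference between consecutive primes," *Invent. Math.*, vol. 15, 1972.

[15] H. L. Montgomery and R. C. Vaughan, "The large sieve," *Mathematika*, vol. 20, 1973.

[16] M. Henk, "Successive minima and lattice points," *Rend. Circ. Mat. Palermo (2) Suppl.*, no. 70, 2002.

[17] J. Thorner and A. Zaman, "A unified and improved Chebotarev density theorem," *Algebra Number Theory*, vol. 13, 2019; arXiv:1803.02823.

[18] H. M. Stark, "Some effective cases of the Brauer–Siegel theorem," *Invent. Math.*, vol. 23, 1974.

[19] C. L. Siegel, "Über die Classenzahl quadratischer Zahlkörper," *Acta Arith.*, vol. 1, 1935.

[20] J. C. Miller, "Real cyclotomic fields of prime conductor and their class numbers," *Math. Comp.*, vol. 84, 2015.

[21] L. C. Washington, *Introduction to Cyclotomic Fields*, 2nd ed. New York: Springer, 1997.
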